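# A Sequential Pareto Subdifferential Multi-Composition Rule with Matched Multipliers, Including the Efficient Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We strengthen the qualification-free formula of Dali, Laghdir and Moustaid for the weak and proper Pareto subdifferentials of multi-composed convex vector mappings on Banach spaces. Their formula carries two multipliers in each intermediate space, whose difference tends weakly-star to zero. We show that the difference can be made to tend to zero in norm wherever, locally, the outer mapping is nondecreasing and the inner one is scalarly lower semicontinuous. If the inner mapping is also locally bounded on its domain, the two multipliers can be taken equal. Examples show that equality can fail when any one of these three conditions is omitted. We also extend the formula to the efficient subdifferential, for ordering cones that coincide with their bidual and have dense span. An application to multiobjective bilevel programming is given.

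*Keywords:* Sequential Pareto subdifferential, efficient subdifferential, multi-composed vector mappings, Brøndsted–Rockafellar theorem, bilevel programming.

*2020 Mathematics Subject Classification:* 49J52, 90C25, 90C29, 90C48.

## 1. Introduction

Multi-composed optimization problems, studied through duality by Wanka and Wilfer [14], have objectives built from several convex mappings applied in succession. The usual chain rule for such objectives needs a qualification condition. The sequential approach of Thibault [11, 12] avoids it by taking limits of subgradients at nearby points.

Laghdir, Dali and Moustaid [7] applied this approach to scalar multi-composed functions. The same authors [4, Theorem 3.5] then characterized the weak and proper Pareto subdifferentials of
$$f+\varphi\circ\psi+g\circ h_1\circ\dots\circ h_m .$$
That result has two limitations. First, the subgradient produced by one mapping and the multiplier that scalarizes the next one are different functionals, related only by a weak-star limit. Second, it relies on a fixed linear scalarization, so it does not cover the efficient subdifferential, which corresponds to Pareto optimality itself.

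The closest work on the first point is that of Boţ, Csetnek and Wanka [1], who treat one scalar composition $g\circ h$ in a reflexive setting. For continuous $h$, their perturbation approach gives a formula with a single multiplier, and we claim no novelty for that case. On the second point, sequential conditions for vector problems were obtained by scalarization in [2], and for efficient solutions of fractional problems with finitely many objectives in [8]. A rule for the Henig proper subdifferential with one composition appears in [9]. The recent limit-free rules of [10, 13] are finite-dimensional, and they either reduce the data to a suitable affine subspace or assume a qualification condition.

Our main result, Theorem 3.9, contains [4, Theorem 3.5] and improves it as follows.

- It covers the efficient subdifferential, for example for closed solid cones, with no additional assumption on the mappings. The fixed weight is replaced by weights that tend to infinity.
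- Under two local conditions (M) and (L) on consecutive mappings, the error between their multipliers tends to zero in norm. If this holds throughout and the decision space is reflexive, sequences can replace nets, whatever the intermediate Banach spaces are. In the efficient case, sequences also require a strictly positive functional.
- Under a third local condition (B), the error is zero. If all three conditions hold throughout, the multipliers obey the exact recursion
$$\mu_{1,j}\in\partial(z_j^*\circ g)(y_{1,j}),\qquad \mu_{i+1,j}\in\partial(\mu_{i,j}\circ h_i)(y_{i+1,j}),$$
and the points $y_{i,j}$ still converge in norm to the nominal points.

Each of the three conditions concerns a single mapping, and none is a qualification condition. They allow discontinuous mappings and domains with empty interior.

As in [11], we first establish an approximate formula of the type introduced by Hiriart-Urruty and Phelps [6], and then apply the Brøndsted–Rockafellar theorem. Here both steps are carried out so that the multipliers remain matched along the composition.

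Section 2 collects notation and tools. Section 3 proves the formula. Section 4 gives an application and the counterexamples.

## 2. Preliminaries

All spaces are real and all cones contain the origin. A convex cone $K$ in a topological vector space $Y$ induces the relation $y\leqq_K y'\iff y'-y\in K$. We put $l(K):=K\cap(-K)$ and
$$K^*:=\{\lambda\in Y^*:\lambda\geq0\text{ on }K\}.$$
We adjoin a greatest element $+\infty$ to $Y$ and set $\langle\lambda,+\infty\rangle:=+\infty$ for all $\lambda\in K^*$. In particular, $0\circ h$ is the indicator function $\delta_{\operatorname{dom}h}$. Every mapping sends $+\infty$ to $+\infty$.

A mapping $h$ with values in $Y\cup\{+\infty\}$ is *$K$-convex*, respectively *$K$-epi closed*, if
$$\operatorname{epi}h:=\{(x,v):v\in Y,\ h(x)\leqq_K v\}$$
is convex, respectively closed. It is *nondecreasing on* a subset $U$ of an ordered space if it preserves the order between points of $U$. The symbol $\partial$ denotes the subdifferential of convex analysis.

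Let $X$ be a Banach space, and let $Z$ be a Hausdorff topological vector space ordered by a convex cone $Q\neq Z$. For $F:X\to Z\cup\{+\infty\}$, $\bar x\in\operatorname{dom}F$ and a continuous linear operator $A\in\mathrm L(X,Z)$, write
$$D(x):=F(x)-F(\bar x)-A(x-\bar x),\qquad x\in\operatorname{dom}F .$$

**Definition 2.1** (see [5])**.** The operator $A$ belongs to

- the *weak subdifferential* $\partial^wF(\bar x)$ if $-D$ takes no value in $\operatorname{int}Q$;
- the *efficient subdifferential* $\partial^eF(\bar x)$ if $-D$ takes no value in $Q\setminus l(Q)$;
- the *proper subdifferential* $\partial^pF(\bar x)$ if $-D$ takes no value in $\hat Q\setminus l(\hat Q)$, for some convex cone $\hat Q\subsetneq Z$ with $Q\setminus l(Q)\subseteq\operatorname{int}\hat Q$.

The point $\bar x$ is *$\sigma$-efficient* for $F$ if $0\in\partial^\sigma F(\bar x)$.

When dealing with $\partial^\sigma$ we assume the corresponding condition:

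- $(Q_w)$: $\operatorname{int}Q\neq\emptyset$.
- $(Q_p)$: $l(Q)=\{0\}\neq Q$.
- $(Q_e)$: $Q=\{z:\langle z^*,z\rangle\geq0\ \forall z^*\in Q^*\}$, and $Q-Q$ is dense in $Z$.

Condition $(Q_e)$ holds for closed convex cones with nonempty interior, and for positive cones of Banach lattices. It implies $l(Q^*)=\{0\}\neq Q^*$ and $Q\neq l(Q)$. We put
$$Q^w:=Q^*\setminus\{0\},\qquad Q^p:=\{z^*\in Q^*:z^*>0\text{ on }Q\setminus l(Q)\}.$$
For a nonempty set $\Lambda\subseteq Q^*$, consider the property
$$S(\Lambda):\qquad \sup_{z^*\in\Lambda}\langle z^*,D(x)\rangle\geq0\quad\text{for all }x\in\operatorname{dom}F .$$

Part (1) below is the scalarization theorem of El Maghri and Laghdir [5]. We include its proof because $(Q_p)$ does not require interior points. Part (2) is a dual form of the classical efficiency test, in which a weighted objective is minimized over the points dominating $\bar x$.

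**Proposition 2.2.** *Let $F$ be $Q$-convex.*

1. *Let $\sigma\in\{w,p\}$ and assume $(Q_\sigma)$. Then $A\in\partial^\sigma F(\bar x)$ if and only if $S(\{z^*\})$ holds for some $z^*\in Q^\sigma$.*
2. *Assume $(Q_e)$. If $A\in\partial^eF(\bar x)$, then $S(q^*+Q^*)$ holds for every $q^*\in Q^*$.*

*Proof.* (1) Let $A\in\partial^\sigma F(\bar x)$. Put $C:=\operatorname{int}Q$ if $\sigma=w$ and $C:=\operatorname{int}\hat Q$ if $\sigma=p$. In the latter case $C\cap l(\hat Q)=\emptyset$, because $\hat Q\neq Z$. Since $C+Q\subseteq C$, the convex set $D(\operatorname{dom}F)+Q$, which contains $0$, misses $-C$. Separation gives $z^*\in Z^*$ that is positive on $C$ and nonnegative on this set. Hence $z^*\in Q^\sigma$ and $S(\{z^*\})$ holds.

For the converse with $\sigma=w$, note that elements of $Q^w$ are positive on $\operatorname{int}Q$. For $\sigma=p$, take $\hat Q:=\{z:\langle z^*,z\rangle\geq0\}$.

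(2) If $D(x)\notin-Q$, some element of $Q^*$ is positive at $D(x)$, and the supremum is $+\infty$. Otherwise $D(x)\in l(Q)$, and the supremum is $0$. □

**Theorem 2.3** (Brøndsted and Rockafellar [3])**.** *Let $k$ be a proper, convex, lower semicontinuous function on a Banach space $Y$. Let $y_0\in\operatorname{dom}k$, $\mu\in Y^*$ and $\varepsilon\geq0$ satisfy $k\geq k(y_0)+\langle\mu,\cdot-y_0\rangle-\varepsilon$. Then there are $y\in Y$ and $\mu'\in\partial k(y)$ with $\|y-y_0\|\leq\sqrt\varepsilon$ and $\|\mu'-\mu\|\leq\sqrt\varepsilon$.*

We need local versions of this theorem and of the existence of affine minorants.

**Lemma 2.4.** *Let $Y$ be a Banach space, $P\subseteq Y$ a convex cone, and $U$ an open convex set containing the open ball of radius $r>0$ about $0$. Let $k:Y\to\mathbb R\cup\{+\infty\}$ be convex with $k(0)=0$. Suppose that $k$ is lower semicontinuous and $P$-nondecreasing on $U$.*

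1. *For $a\in U$ and a real number $c<k(a)$, there are $\mu\in P^*$ and $\varepsilon\geq0$ such that $\mu-\varepsilon\leq k$ on $U$ and $\langle\mu,a\rangle-\varepsilon>c$.*
2. *Let $\mu\in Y^*$ and $0\leq\varepsilon<r^2/4$ satisfy $\mu-\varepsilon\leq k$ on $U$. Then there are $y\in Y$ and $\mu'\in\partial k(y)\cap P^*$ with*
$$\|y\|\leq\sqrt\varepsilon,\qquad\|\mu'-\mu\|\leq\sqrt\varepsilon,\qquad0\leq\langle\mu',y\rangle-k(y)\leq2\varepsilon .$$

*Proof.* (1) The function $\tilde k(y):=\inf\{k(y'):y'\in U\cap(y+P)\}$ is convex and equals $k$ on $U$. Since $U$ is open, its lower semicontinuous hull also equals $k$ on $U$. This hull is finite at $0$, hence proper, so it is the supremum of its continuous affine minorants.

Choose such a minorant $\mu-\varepsilon$ whose value at $a$ exceeds $c$. Evaluation at $0$ gives $\varepsilon\geq0$. For $p\in P$ we have
$$-\langle\mu,p\rangle-\varepsilon\leq\tilde k(-p)\leq k(0)=0 .$$
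As $P$ is a cone, $\mu\in P^*$.

(2) Apply Theorem 2.3 at $0$ to $k+\delta_B$, where $B$ is the closed ball of radius $r/2$ about $0$. The resulting point $y$ is interior to $B$, so $\mu'\in\partial k(y)$ by convexity. For $p\in P$ and small $t>0$,
$$k(y)\geq k(y-tp)\geq k(y)-t\langle\mu',p\rangle,$$
so $\mu'\in P^*$. Finally,
$$0\leq\langle\mu',y\rangle-k(y)\leq\varepsilon+\langle\mu'-\mu,y\rangle\leq2\varepsilon .\qquad\square$$

## 3. A sequential formula with matched multipliers for the weak, proper and efficient subdifferentials

We study a finite sum of compositions
$$F:=\sum_{b=1}^N h_0^b\circ h_1^b\circ\dots\circ h^b_{m_b},\qquad m_b\geq0 .$$
Each summand is called a *branch*. Within one branch we omit the index $b$. Thus
$$h_i:Y_{i+1}\to Y_i\cup\{+\infty\},\qquad i=0,\dots,m,$$
where $Y_{m+1}:=X$, $(Y_0,K_0):=(Z,Q)$, and $Y_1,\dots,Y_m$ are Banach spaces ordered by convex cones $K_1,\dots,K_m$. In every branch we assume:

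- **(H1)** Each $h_i$ is $K_i$-convex. For $i\geq1$, $h_i$ is $K_i$-epi closed. The function $z^*\circ h_0$ is lower semicontinuous for all $z^*\in Q^*\setminus\{0\}$.
- **(H2)** For $i\geq1$ and $(y,v)\in\operatorname{epi}h_i$, we have $h_{i-1}(h_i(y))\leqq_{K_{i-1}}h_{i-1}(v)$.

We fix $\bar x\in\operatorname{dom}F$ and $A\in\mathrm L(X,Z)$. The *nominal points* are $\bar y_{m+1}:=\bar x$ and $\bar y_i:=h_i(\bar y_{i+1})$ for $i=m,\dots,0$.

**Remark 3.1.** The setting of [4] has three branches: $f$, $\varphi\circ\psi$ and $g\circ h_1\circ\dots\circ h_m$. Its assumptions imply (H1), because a lower semicontinuous vector mapping has lower semicontinuous scalarizations by nonzero positive functionals [4, Proposition 2.6]. Condition (H2) holds if $h_{i-1}$ is nondecreasing on its domain and this domain contains $h_i(\operatorname{dom}h_i)$. It also holds if $h_{i-1}$ is nondecreasing on $Y_i$. These are the two situations allowed in [4].

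**Definition 3.2.** A *link* is a pair $(b,i)$ with $1\leq i\leq m_b$. It joins the inner mapping $h_i$ to the outer mapping $h_{i-1}$ through $Y_i$. At a link we consider three conditions:

- **(M)** $h_{i-1}$ is nondecreasing on a neighborhood of $\bar y_i$.
- **(L)** There is a neighborhood of $\bar y_{i+1}$ on which all the functions $\lambda\circ h_i$, $\lambda\in K_i^*$, are lower semicontinuous.
- **(B)** $h_i$ is norm bounded on the intersection of its domain with a neighborhood of $\bar y_{i+1}$.

The link is *regular* if (M) and (L) hold, and *irregular* otherwise.

**Remark 3.3.** Conditions (L) and (B) hold if $h_i$ is finite and continuous near $\bar y_{i+1}$. They also hold if $\operatorname{dom}h_i$ is closed and the restriction of $h_i$ to it is continuous.

If $Y_i$ is reflexive, (B) implies (L). Indeed, let $y_n\to y$ inside an open neighborhood given by (B), with $(\lambda\circ h_i)(y_n)\leq c$. A subsequence of $h_i(y_n)$ converges weakly to some $v$. The closed convex set $\operatorname{epi}h_i$ contains $(y,v)$, so $(\lambda\circ h_i)(y)\leq\langle\lambda,v\rangle\leq c$.

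**Definition 3.4.** A *multiplier net for $A$* consists of *weights* $z_j^*\in Q^*\setminus\{0\}$ and, in each branch and for $i=0,\dots,m$, nets
$$y_{i+1,j}\in\operatorname{dom}h_i,\qquad\mu_{i+1,j}\in Y_{i+1}^*,\qquad\lambda_{i,j}\in K_i^*,$$
with $\lambda_{0,j}=z_j^*$, such that:

- **(C1)** $\mu_{i+1,j}\in\partial(\lambda_{i,j}\circ h_i)(y_{i+1,j})$ for $0\leq i\leq m$;
- **(C2)** $\gamma_{i,j}:=\langle\mu_{i+1,j},y_{i+1,j}-\bar y_{i+1}\rangle-\langle\lambda_{i,j},h_i(y_{i+1,j})-\bar y_i\rangle\to0$ for $0\leq i\leq m$;
- **(C3)** $\mu_{i,j}-\lambda_{i,j}\to0$ weakly-star in $Y_i^*$ for $1\leq i\leq m$;
- **(C4)** $\sum_b\mu^b_{m_b+1,j}-z_j^*\circ A\to0$ weakly-star in $X^*$;
- **(C5)** $\|y_{i,j}-\bar y_i\|\to0$ for $1\leq i\leq m+1$.

For $\sigma\in\{w,p\}$, the net is *of type $\sigma$* if $z_j^*$ is a constant element of $Q^\sigma$. It is *of type $e$* if
$$\langle z_j^*,q\rangle\to+\infty\qquad\text{for every }q\in Q\setminus l(Q).$$

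By (C1), the *gaps* $\gamma_{i,j}$ are nonnegative. The formula of [4] also provides convergent points of the epigraphs. At a link $i$ this is the following property:

- **(E)** There are $v_{i,j}\in h_i(y_{i+1,j})+K_i$ with $\|v_{i,j}-\bar y_i\|\to0$ and $\langle\lambda_{i,j},v_{i,j}-h_i(y_{i+1,j})\rangle=0$.

Four lemmas prepare the main theorem.

**Lemma 3.5.** *If $(a_{i+1},a_i)\in\operatorname{epi}h_i$ for $i=0,\dots,m$, then $(h_0\circ\dots\circ h_m)(a_{m+1})\leqq_Qa_0$. Moreover, $F$ is $Q$-convex.*

*Proof.* Put $x_{m+1}:=a_{m+1}$ and $x_i:=h_i(x_{i+1})$. We show by descending induction that $(x_{i+1},a_i)\in\operatorname{epi}h_i$. This holds for $i=m$. If it holds for some $i\geq1$, then (H2) gives
$$h_{i-1}(x_i)\leqq_{K_{i-1}}h_{i-1}(a_i)\leqq_{K_{i-1}}a_{i-1}.$$
The case $i=0$ is the first assertion. It follows that the epigraph of a branch is a projection of the convex set of all such tuples $(a_i)$. Hence every branch is $Q$-convex, and so is $F$. □

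**Lemma 3.6.** *Conditions (C1)–(C4) imply $\liminf_j\langle z_j^*,D(x)\rangle\geq0$ for every $x\in\operatorname{dom}F$.*

*Proof.* Put $x_{m+1}:=x$ and $x_i:=h_i(x_{i+1})$. By (C1),
$$\langle\lambda_{i,j},x_i-\bar y_i\rangle\geq\langle\mu_{i+1,j},x_{i+1}-\bar y_{i+1}\rangle-\gamma_{i,j}.$$
Summing over $i$ and $b$ gives
$$\langle z_j^*,D(x)\rangle\geq\Big\langle\sum_b\mu^b_{m_b+1,j}-z_j^*\circ A,\,x-\bar x\Big\rangle+\sum_b\sum_{i=1}^{m_b}\langle\mu^b_{i,j}-\lambda^b_{i,j},x_i^b-\bar y_i^b\rangle-\sum_{b,i}\gamma^b_{i,j}.$$
The right-hand side tends to zero. □

Now fix a set $\mathcal E$ of links satisfying (M), (L) and (B). Replacing $h_i$ by $h_i(\bar y_{i+1}+\cdot)-\bar y_i$, we assume in the next two lemmas that all nominal points are zero. Choose $r>0$ such that the open balls $U_i\subseteq Y_i$ of radius $r$ about $0$ serve as the neighborhoods in (M) and (L) at all regular links, and in (B) at all links of $\mathcal E$.

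Put $P_i:=K_i$ if $i$ is a regular link, and $P_i:=\{0\}$ otherwise, including for $i=m+1$. Then:

- **(F1)** Suppose that $i=0$ and $\lambda\in Q^*\setminus\{0\}$, or that $i$ is regular and $\lambda\in K_i^*$. Then Lemma 2.4 applies to $k=\lambda\circ h_i$, with $U=U_{i+1}$ and $P=P_{i+1}$.
- **(F2)** For every $i\geq1$, Lemma 2.4 applies to $k=\delta_{\operatorname{epi}h_i}$, with $U=U_{i+1}\times Y_i$, $P=P_{i+1}\times(-K_i)$ and the maximum norm.

Indeed, lower semicontinuity comes from (H1) and (L). Monotonicity with respect to $P_{i+1}$ is trivial or follows from (M) at the link $i+1$. Monotonicity with respect to $-K_i$ in (F2) follows from the definition of the epigraph.

An *approximate system* consists of a weight $z^*\in Q^*\setminus\{0\}$ and, in each branch, elements $\lambda_i\in K_i^*$, $\mu_{i+1}\in Y_{i+1}^*$ and $\varepsilon_i\geq0$ for $0\leq i\leq m$. We require $\lambda_0=z^*$, $\lambda_i=\mu_i$ at every regular link, and
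$$\langle\mu_{i+1},y\rangle-\varepsilon_i\leq\langle\lambda_i,h_i(y)\rangle\qquad\text{for all }y\in U_{i+1}\cap\operatorname{dom}h_i.\tag{1}$$
Let $E:=X\times\prod_{(b,i)\text{ irregular}}Y_i^b$. The *residual* and the *cost* of the system are
$$R:=\Big(\sum_b\mu^b_{m_b+1}-z^*\circ A,\ (\mu_i^b-\lambda_i^b)_{(b,i)\text{ irregular}}\Big)\in E^*,\qquad\varepsilon:=\sum_{b,i}\varepsilon_i^b .$$
Let $\mathcal C(\Lambda)$ be the set of pairs $(R,\varepsilon)$ arising from systems with weight in $\Lambda$. The defining conditions are linear equations and inequalities, so $\mathcal C(\Lambda)$ is convex whenever $\Lambda$ is.

**Lemma 3.7.** *Let $\Lambda\subseteq Q^*\setminus\{0\}$ be nonempty and convex, and assume $S(\Lambda)$. Then $(0,0)$ lies in the weak-star closure of $\mathcal C(\Lambda)$.*

*Proof.* It suffices to show that
$$\sup_{(R,\varepsilon)\in\mathcal C(\Lambda)}\big(\langle R,d\rangle-\varepsilon\big)\geq0\qquad\text{for every }d\in E.\tag{2}$$
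Indeed, if the conclusion fails, separation gives $d\in E$, $s\in\mathbb R$ and $c>0$ with $\langle R,d\rangle-s\varepsilon\leq-c$ on $\mathcal C(\Lambda)$. Since $\varepsilon\geq0$, we may increase $s$ until it is positive. Then $d/s$ violates (2).

Fix $d=(x,(d_i^b))\in E$.

*Step 1: points, chosen from the inside outward.* In each branch put $a_{m+1}:=x$, and define $a_m,\dots,a_0$ successively. If $i$ is an irregular link, put $a_i:=d_i$. If $i=0$ or $i$ is regular, there are two cases.

- If $ta_{i+1}\in\operatorname{dom}h_i$ for some $t>0$, choose $t_i\in(0,1]$ with $t_ia_{i+1}\in U_{i+1}\cap\operatorname{dom}h_i$. Put $a_i:=h_i(t_ia_{i+1})/t_i$.
- Otherwise put $a_i:=0$.

Call an index $i\in\{0,\dots,m\}$ *blocked* if $t(a_{i+1},a_i)\notin\operatorname{epi}h_i$ for all $t>0$. When $i=0$ or $i$ is regular, this happens exactly in the second case above. For a blocked index, choose any $t_i\in(0,1]$ with $t_ia_{i+1}\in U_{i+1}$.

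For any approximate system, put
$$\Delta_i:=\langle\mu_{i+1},a_{i+1}\rangle-\langle\lambda_i,a_i\rangle-\varepsilon_i .$$
The terms at regular links cancel in the sum of the $\Delta_i$. Hence
$$\langle R,d\rangle-\varepsilon=\Big\langle z^*,\sum_ba_0^b-Ax\Big\rangle+\sum_{b,i}\Delta_i^b.\tag{3}$$

*Step 2: multipliers, chosen from the outside inward.* Fix $z^*\in\Lambda$ and $\eta>0$. Put $\theta_i:=1/\eta$ if $i$ is blocked and $\theta_i:=-\eta$ otherwise. For $i=0,\dots,m$ in turn, we construct the terms of an approximate system with weight $z^*$ such that
$$\mu_{i+1}\in P_{i+1}^*\qquad\text{and}\qquad\Delta_i\geq\theta_i .$$

Suppose first that $i=0$ or $i$ is regular. Then $\lambda_i$ is prescribed: it is $z^*$, or it is $\mu_i\in P_i^*=K_i^*$. The value of $\lambda_i\circ h_i$ at $t_ia_{i+1}$ is $+\infty$ if $i$ is blocked, and $t_i\langle\lambda_i,a_i\rangle$ otherwise. By (F1) and Lemma 2.4(1), there are $\mu_{i+1}\in P_{i+1}^*$ and $\varepsilon_i\geq0$ satisfying (1) and
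$$t_i\langle\mu_{i+1},a_{i+1}\rangle-t_i\langle\lambda_i,a_i\rangle-\varepsilon_i>t_i\theta_i.\tag{4}$$
Since $\varepsilon_i\leq\varepsilon_i/t_i$, this gives $\Delta_i\geq\theta_i$.

Suppose next that $i$ is irregular, so that $\lambda_i$ is free. If $i$ is not blocked, take $\lambda_i=0$, $\mu_{i+1}=0$ and $\varepsilon_i=0$. If $i$ is blocked, apply (F2) and Lemma 2.4(1) at $t_i(a_{i+1},a_i)$ with $c=t_i\theta_i$. This gives $\varepsilon_i\geq0$ and a functional $(\mu_{i+1},-\lambda_i)$, with $\mu_{i+1}\in P_{i+1}^*$ and $\lambda_i\in K_i^*$, satisfying (1) and (4). In both cases $\Delta_i\geq\theta_i$.

*Step 3: conclusion.* Let $\eta\downarrow0$ in (3). If some index is blocked, the supremum in (2) is $+\infty$. Otherwise it is at least
$$\sup_{z^*\in\Lambda}\Big\langle z^*,\sum_ba_0^b-Ax\Big\rangle.\tag{5}$$
In this case, since the epigraphs are convex and contain the origin, there is a single $t>0$ with $t(a_{i+1}^b,a_i^b)\in\operatorname{epi}h_i^b$ for all $b$ and $i$. Lemma 3.5 gives $tx\in\operatorname{dom}F$ and
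$$D(tx)\leqq_Qt\Big(\sum_ba_0^b-Ax\Big).$$
By $S(\Lambda)$, the quantity (5) is nonnegative. □

**Lemma 3.8.** *Let $(z_j^*,\hat\lambda_{i,j},\hat\mu_{i+1,j},\varepsilon_{i,j})$ be a net of approximate systems whose costs tend to zero. On a tail of this net there are $y_{i+1,j}$, $\mu_{i+1,j}$ and $\lambda_{i,j}\in K_i^*$, with $\lambda_{0,j}=z_j^*$, that satisfy (C1), (C2), (C5) and*
$$\|\mu_{i,j}-\hat\mu_{i,j}\|\to0\quad(1\leq i\leq m+1),\qquad\|\lambda_{i,j}-\hat\lambda_{i,j}\|\to0\quad(1\leq i\leq m).\tag{6}$$
*Moreover, $\lambda_{i,j}=\mu_{i,j}$ at the links of $\mathcal E$, and (E) holds at all other links.*

*Proof.* In each branch we treat $i=0,\dots,m$ successively, and also ensure that $\mu_{i+1,j}\in P_{i+1}^*$. At each of the finitely many steps, we pass to a tail on which the tolerance is below $r^2/4$.

*Case $i=0$.* By (F1) and (1), Lemma 2.4(2) applies to $z_j^*\circ h_0$ and $\hat\mu_{1,j}$, with tolerance $\varepsilon_{0,j}$. It gives $y_{1,j}$ and $\mu_{1,j}$ with the required properties.

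*Case of a link in $\mathcal E$.* The preceding step produced $\mu_{i,j}\in P_i^*=K_i^*$. Put $\lambda_{i,j}:=\mu_{i,j}$. Since $\hat\lambda_{i,j}=\hat\mu_{i,j}$, we have $\|\lambda_{i,j}-\hat\lambda_{i,j}\|\to0$.

Let $\beta$ bound $\|h_i\|$ on $U_{i+1}\cap\operatorname{dom}h_i$. By (1),
$$\hat\mu_{i+1,j}-\varepsilon'_{i,j}\leq\lambda_{i,j}\circ h_i\ \text{ on }U_{i+1},\qquad\text{where }\ \varepsilon'_{i,j}:=\varepsilon_{i,j}+\beta\|\lambda_{i,j}-\hat\lambda_{i,j}\|\to0 .$$
Using (F1), apply Lemma 2.4(2) to $\lambda_{i,j}\circ h_i$. We obtain $y_{i+1,j}$ and $\mu_{i+1,j}\in P_{i+1}^*$ satisfying (C1). Both $\|y_{i+1,j}\|$ and $\|\mu_{i+1,j}-\hat\mu_{i+1,j}\|$ are at most $\sqrt{\varepsilon'_{i,j}}$, and $\gamma_{i,j}\leq2\varepsilon'_{i,j}$.

*Case of a link outside $\mathcal E$.* By (1) and $\hat\lambda_{i,j}\in K_i^*$,
$$(\hat\mu_{i+1,j},-\hat\lambda_{i,j})-\varepsilon_{i,j}\leq\delta_{\operatorname{epi}h_i}\quad\text{on }U_{i+1}\times Y_i .$$
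By (F2) and Lemma 2.4(2), there are points $(y_{i+1,j},v_{i,j})\to0$ in $\operatorname{epi}h_i$ and normals $(\mu_{i+1,j},-\lambda_{i,j})$ to $\operatorname{epi}h_i$ at these points. They satisfy (6), $\mu_{i+1,j}\in P_{i+1}^*$, $\lambda_{i,j}\in K_i^*$, and
$$\langle\mu_{i+1,j},y_{i+1,j}\rangle-\langle\lambda_{i,j},v_{i,j}\rangle\to0.\tag{7}$$
Testing the normal at $(y_{i+1,j},h_i(y_{i+1,j}))$ gives $\langle\lambda_{i,j},v_{i,j}-h_i(y_{i+1,j})\rangle\leq0$. Equality holds because $\lambda_{i,j}\in K_i^*$. This proves (E) and turns (7) into (C2). Testing at $(y,h_i(y))$ for $y\in\operatorname{dom}h_i$ then gives (C1). □

We come to the main result.

**Theorem 3.9.** *Let $\sigma\in\{w,p,e\}$, and assume $(Q_\sigma)$, (H1) and (H2). Let $\bar x\in\operatorname{dom}F$ and $A\in\mathrm L(X,Z)$. Then $A\in\partial^\sigma F(\bar x)$ if and only if there is a multiplier net of type $\sigma$ for $A$.*

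*Let $\mathcal E$ be any set, possibly empty, of links satisfying (M), (L) and (B). If $A\in\partial^\sigma F(\bar x)$, the net can be chosen with all of the following properties.*

- **(a)** *At every link of $\mathcal E$, $\lambda_{i,j}=\mu_{i,j}$ for all $j$.*
- **(b)** *At every regular link, $\|\lambda_{i,j}-\mu_{i,j}\|\to0$.*
- **(c)** *At every link outside $\mathcal E$, property (E) holds.*
- **(d)** *Suppose that $X$ and the spaces $Y_i$ at the irregular links are reflexive. If $\sigma=e$, suppose also that $Q^p\neq\emptyset$. Then the net is a sequence, and (C3) and (C4) hold in norm.*

*Proof.* The mapping $F$ is $Q$-convex by Lemma 3.5.

($\Leftarrow$) For $\sigma\in\{w,p\}$, combine Lemma 3.6 with Proposition 2.2(1). For $\sigma=e$, suppose that $-D(x)\in Q\setminus l(Q)$ for some $x\in\operatorname{dom}F$. Then $\langle z_j^*,D(x)\rangle\to-\infty$, which contradicts Lemma 3.6. Note that (C5) is not used in this direction.

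($\Rightarrow$) Translate the nominal points to zero. We first find approximate systems with weights of type $\sigma$, residuals $R_j\to0$ weakly-star, and costs $\varepsilon_j\to0$.

For $\sigma\in\{w,p\}$, take $z^*$ from Proposition 2.2(1) and apply Lemma 3.7 with $\Lambda=\{z^*\}$.

For $\sigma=e$, consider the triples $j=(q^*,W,\eta)$, where $q^*\in Q^*\setminus\{0\}$, $W$ is a weak-star neighborhood of $0$ in $E^*$, and $\eta>0$. Order them by increasing $q^*$ with respect to $Q^*$, decreasing $W$ and decreasing $\eta$. Since $l(Q^*)=\{0\}$, this set is directed and $0\notin q^*+Q^*$. By Proposition 2.2(2) and Lemma 3.7, for each $j$ there is a system with
$$z_j^*\in q^*+Q^*,\qquad R_j\in W,\qquad\varepsilon_j<\eta .$$
Let $q\in Q\setminus l(Q)$. Since $-q\notin Q$, condition $(Q_e)$ gives $q_0^*\in Q^*$ with $\langle q_0^*,q\rangle>0$. For each $n\geq1$ we eventually have $z_j^*\in nq_0^*+Q^*$. Hence $\langle z_j^*,q\rangle\to+\infty$.

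Under the assumptions of (d), $E$ is reflexive. The weak-star closure of a convex subset of $E^*\times\mathbb R$ is then its norm closure. We may therefore use instead a sequence of systems with $\|R_n\|+\varepsilon_n<1/n$. For $\sigma=e$, fix $q^*\in Q^p$ and take the $n$-th weight in $nq^*+Q^*$; these weights are of type $e$.

Now apply Lemma 3.8. It preserves the weights and gives (C1), (C2), (C5), (a) and (c). At regular links the approximate multipliers coincide, so (6) gives (b). Finally, (6) and $R_j\to0$ give (C4) and the remaining cases of (C3), with norm convergence under the assumptions of (d). □

**Remark 3.10.** Take the three branches of Remark 3.1, $\sigma\in\{w,p\}$ and $\mathcal E=\emptyset$. The equivalence together with (c) is then [4, Theorem 3.5]. In the longest branch, the functionals $u^*_{1,j}$, $-v^{i*}_{i,j}$ and $v^{i*}_{i+1,j}$ of that theorem are our $\mu_{1,j}$, $\lambda_{i,j}$ and $\mu_{i+1,j}$. At the other extreme, if every link belongs to $\mathcal E$, then (C3) disappears and (C4) is the only limit taken in a dual space.

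Under global versions of (M) and (L), the multipliers can be matched without (B). The intermediate points must then be compared with the values of the inner mappings, rather than with the nominal points. The proof iterates the perturbation $g(h(x)+u)$ used for one composition in [1].

**Corollary 3.11.** *Let $\sigma\in\{w,p,e\}$, and assume $(Q_\sigma)$ and (H1). Suppose that at every link $h_{i-1}$ is nondecreasing on $Y_i$, and that $\lambda\circ h_i$ is lower semicontinuous on $Y_{i+1}$ for all $\lambda\in K_i^*$. Then $A\in\partial^\sigma F(\bar x)$ if and only if there are nets with weights of type $\sigma$ that satisfy (C1), (C2), (C4) and, in each branch,*
$$\|y_{m+1,j}-\bar x\|\to0,\qquad\lambda_{i,j}=\mu_{i,j},\qquad\|y_{i,j}-h_i(y_{i+1,j})\|\to0\quad(1\leq i\leq m).$$

*Proof.* Sufficiency follows as in Theorem 3.9, since (C5) was not used there.

For necessity, fix a branch. For $u=(u_1,\dots,u_m)\in\prod_{i=1}^mY_i$, define
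$$G_m(x,u):=h_m(x),\qquad G_{i-1}(x,u):=h_{i-1}\big(G_i(x,u)+u_i\big).$$
By monotonicity, each $G_i$ is $K_i$-convex.

Let $\lambda\in K_{i-1}^*$, with $\lambda\neq0$ if $i=1$. The function $\lambda\circ h_{i-1}$ is the supremum of its continuous affine minorants $\mu+c$. Their slopes lie in $K_i^*$ by monotonicity. Hence
$$(\lambda\circ G_{i-1})(x,u)=\sup_{\mu,c}\big[(\mu\circ G_i)(x,u)+\langle\mu,u_i\rangle+c\big].$$
Descending induction shows that $z^*\circ G_0$ is lower semicontinuous for all $z^*\in Q^*\setminus\{0\}$.

The branch equals $G_0\circ J$, where $Jx:=(x,0)$. Order the product space by the cone $\{0\}$. The new branch satisfies (H1) and (H2), and its single link satisfies (M), (L) and (B). Rewrite every branch in this way and apply Theorem 3.9(a). We obtain weights of type $\sigma$ and, in each branch,
$$(x_j,u_j)\to(\bar x,0),\qquad(\mu_{m+1,j},\mu_{1,j},\dots,\mu_{m,j})\in\partial(z_j^*\circ G_0)(x_j,u_j).$$
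The gaps of these inclusions tend to zero, and (C4) holds. Put $y_{m+1,j}:=x_j$, $\lambda_{0,j}:=z_j^*$, and, for $1\leq i\leq m$,
$$y_{i,j}:=h_i(y_{i+1,j})+u_{i,j},\qquad\lambda_{i,j}:=\mu_{i,j}.$$

The substitution $x=w_{m+1}$, $u_i=w_i-h_i(w_{i+1})$ is a bijection from $\prod_{i=0}^m\operatorname{dom}h_i$ onto $\operatorname{dom}G_0$. Under it, the subgradient inclusion says that $(y_{1,j},\dots,y_{m+1,j})$ minimizes
$$\sum_{i=0}^m\big[\langle\lambda_{i,j},h_i(w_{i+1})\rangle-\langle\mu_{i+1,j},w_{i+1}\rangle\big].$$
Each term is therefore minimized separately. Subgradients of nondecreasing functions are positive, so induction on $i$ gives $\lambda_{i,j}\in K_i^*$ and (C1). The gap of the inclusion for $G_0$ is $\sum_i\gamma_{i,j}$. Its terms are nonnegative, so (C2) follows. □

## 4. Application and examples

### 4.1. Sequential σ-efficiency conditions for bilevel problems with infinitely many constraints

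We extend the bilevel model of [4, Section 4.2] to a compact family of constraints:
$$(\mathcal{MBP})\qquad\text{v-}\min\Big\{\big(f_k(x,v(x))\big)_{k=1}^q:\ x\in C,\ \ g(x,v(x),\tau)\leq0\ \ \forall\tau\in T\Big\}.$$
The data are as follows.

- $C\subseteq\mathbb R^d$ is closed and convex, and $T$ is a compact Hausdorff space.
- $v(x):=\min_{u\in B}\mathcal F(x,u)$, where $B\subseteq\mathbb R^{d'}$ is nonempty, compact and convex, and $\mathcal F:\mathbb R^d\times\mathbb R^{d'}\to\mathbb R$ is convex.
- $g:\mathbb R^{d+1}\times T\to\mathbb R$ is continuous, and all the functions $f_k$ and $g(\cdot,\tau)$ are finite, convex and $\mathbb R^{d+1}_+$-nondecreasing.

The constraints take values in the space $\mathscr C(T)$ of continuous functions, which is not reflexive when $T$ is infinite. Nevertheless, sequences suffice. Below, $N_C$ denotes the normal cone to $C$.

**Theorem 4.1.** *Let $\bar x$ be feasible, $\bar y:=(\bar x,v(\bar x))$ and $\sigma\in\{w,p,e\}$. Then $\bar x$ is $\sigma$-efficient for $(\mathcal{MBP})$ if and only if there are sequences of weights $z_n\in\mathbb R^q_+$, nonnegative Radon measures $\xi_n$ on $T$, points $w_n\in C$, $x_n\in\mathbb R^d$ and $y_n\in\mathbb R^{d+1}$, and subgradients*
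$$w_n^*\in N_C(w_n),\qquad s_n\in\partial v(x_n),\qquad(p_n,t_n)\in\partial L_n(y_n),$$
*where $L_n:=\sum_kz_{k,n}f_k+\int_Tg(\cdot,\tau)\,d\xi_n(\tau)$, such that:*

1. *$z_n$ is a nonzero constant if $\sigma=w$, and a constant with positive components if $\sigma=p$. If $\sigma=e$, all its components tend to $+\infty$.*
2. *$w_n\to\bar x$, $x_n\to\bar x$, $y_n\to\bar y$ and $w_n^*+p_n+t_ns_n\to0$.*
3. *The following four quantities tend to zero:*
$$\langle w_n^*,w_n-\bar x\rangle,\qquad-\int_Tg(\bar y,\tau)\,d\xi_n(\tau),$$
$$\langle(p_n,t_n),y_n-\bar y\rangle-L_n(y_n)+L_n(\bar y),\qquad t_n\big(\langle s_n,x_n-\bar x\rangle-v(x_n)+v(\bar x)\big).$$

*The measures can be chosen so that $g(\bar y,\cdot)\geq-\eta_n$ on the support of $\xi_n$, with $\eta_n\to0$.*

*Proof.* Use two branches, with the usual orders. The first is the vector indicator mapping of $C$. The second is $h_0\circ h_1\circ h_2$, where
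$$h_2(x):=(x,v(x)),\qquad h_1(y):=\big((f_k(y))_k,\ g(y,\cdot)\big)\in\mathbb R^q\times\mathscr C(T),$$
and $h_0(a,\alpha):=a$ if $\alpha\leq0$, and $+\infty$ otherwise.

The mappings $h_1$ and $h_2$ are convex and continuous, while $h_0$ and $h_1$ are nondecreasing. Thus (H1) and (H2) hold, and both links satisfy (M), (L) and (B). Apply Theorem 3.9(a),(d) with $A=0$.

The subgradients of $z_n\circ h_0$ at $(a_n,\alpha_n)\in\operatorname{dom}h_0$ are the pairs $(z_n,\xi_n)$ with $\xi_n\geq0$ supported in $\{\alpha_n=0\}$. Also, $\partial((p,t)\circ h_2)(x)=p+t\,\partial v(x)$ for $t\geq0$. The four displayed quantities are the gaps in (C2). This proves necessity. The assertion about supports follows because $\alpha_n\to g(\bar y,\cdot)$ uniformly.

Conversely, the stated conditions give (C1)–(C4) with $(a_n,\alpha_n):=(0,0)$. This is all that the sufficiency part of Theorem 3.9 uses. □

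### 4.2. Sharpness of the assumptions

In Examples 4.2–4.5 we take $Z=\mathbb R$, $Q=\mathbb R_+$ and $\sigma=w$, and normalize the weight to $1$. Conditions (H1) and (H2) hold in each of them. The space $\mathbb S^2$ of symmetric $2\times2$ matrices carries the trace pairing and is ordered by the self-dual cone $\mathbb S^2_+$ of positive semidefinite matrices.

**Example 4.2** (condition (B) cannot be omitted)**.** Let $X=\mathbb R^2$, $Y_1=\mathbb S^2$ and $\bar x=0$. Let $h_0$ be the support function of
$$\mathcal M:=\left\{\begin{pmatrix}a&1\\1&c\end{pmatrix}:a,c>0,\ ac\geq1\right\}\subseteq\mathbb S^2_+ .$$
It is convex, lower semicontinuous and nondecreasing on $\mathbb S^2$. Put $\bar y_1:=\operatorname{diag}(0,-1)$. Define $h_1:=\bar y_1+H$ on the domain $\Omega:=\{(s,t):s^2\leq t\leq s\}$, where $H(0,0):=0$ and otherwise
$$H(s,t):=\begin{pmatrix}t^2/s&-2s^2/t\\-2s^2/t&s^5/t^4\end{pmatrix}.$$
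For $s,t>0$ we have $H(s,t)=t\,\Gamma(s/t)$, where
$$\Gamma(\rho)=\begin{pmatrix}\rho^{-1}&-2\rho^2\\-2\rho^2&\rho^5\end{pmatrix},\qquad\Gamma''(\rho)=\begin{pmatrix}2\rho^{-3}&-4\\-4&20\rho^3\end{pmatrix}\in\mathbb S^2_+ .$$
So each $\lambda\circ H$ with $\lambda\in\mathbb S^2_+$ is a restriction of the perspective of a convex function. Hence $h_1$ is $\mathbb S^2_+$-convex.

Next, $H(s,t)+\operatorname{diag}(3t^2/s,0)\in\mathbb S^2_+$, and $t^2/s\leq s$ on $\Omega\setminus\{0\}$. Thus each $\lambda\circ h_1$ is lower semicontinuous at the origin. It is lower semicontinuous everywhere, since $\Omega$ is closed and $H$ is continuous on $\Omega\setminus\{0\}$. Therefore $h_1$ is epi closed and the link is regular.

Let $F:=h_0\circ h_1$. We have $h_0(\bar y_1)=0$, and $h_0(y)=+\infty$ whenever $y_{11}>0$. Hence $F=\delta_{\{0\}}$ and $0\in\partial F(0)$.

Suppose that a multiplier net for $A=0$ has $\lambda_{1,j}=\mu_{1,j}$. By (C1), $\mu_{1,j}$ maximizes $\langle\cdot,y_{1,j}\rangle$ over $\mathcal M$. By (C5), the lower right entry of $y_{1,j}$ is eventually negative. The diagonal entries $a_j,c_j$ of $\mu_{1,j}$ then satisfy $a_jc_j=1$. Moreover, (C2) gives
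$$c_j=-\langle\mu_{1,j},\bar y_1\rangle=\gamma_{0,j}\to0 .$$
Put $s_j:=c_j^{1/3}$ and $x_j:=(s_j,s_j^2)$, which eventually lies in $\Omega$. By (C1) for $h_1$,
$$-2=a_js_j^3-4+c_js_j^{-3}=\langle\lambda_{1,j},H(x_j)\rangle\geq\langle\mu_{2,j},x_j\rangle-\gamma_{1,j}.$$
The right-hand side tends to zero by (C2) and (C4), a contradiction.

Thus Theorem 3.9(a) fails without (B), even in finite dimensions. The example also shows that (C5) cannot be added to Corollary 3.11.

**Example 4.3** (condition (L) cannot be omitted)**.** Let $X=\mathbb R\times\ell^2$, $Y_1=c_0$, $K_1=\{0\}$ and $\bar x=0$. Put $\Theta u:=(2^{-k}u_k)_k$ and $w:=(1,(2^{-k})_k)$. Define $h_1(t,\Theta u):=u$ on the convex cone
$$\{(t,\Theta u):u\in c_0,\ \|u\|\leq t\}.$$
The graph of $h_1$ is closed. With $h_0\equiv0$, conditions (M) and (B) hold.

The function $F:=\delta_{\mathbb Rw}+h_0\circ h_1$ equals $\delta_{\{0\}}$. Choose $A\in\partial F(0)=X^*$ with $Aw=1$. In any multiplier net for $A$, the subgradients of the first branch vanish at $w$. In the second branch, $\mu_{1,j}=0$. Since $h_1$ is additive on its domain, (C1) gives
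$$\langle\mu_{2,j},(1,\Theta u)\rangle\leq\langle\lambda_{1,j},u\rangle\leq\|\lambda_{1,j}\|\qquad(\|u\|\leq1).$$
The point $w$ is a limit of such points $(1,\Theta u)$, so $\langle\mu_{2,j},w\rangle\leq\|\lambda_{1,j}\|$. By (C4), $\liminf_j\|\lambda_{1,j}-\mu_{1,j}\|\geq1$. Hence both (a) and (b) fail.

**Example 4.4** (condition (M) cannot be omitted)**.** Let $X=\mathbb R$, $Y_1=\mathbb S^2$ and $h_1\equiv0$. Put $h_0(y):=2y_{12}$ if $y_{11}=0$, and $+\infty$ otherwise. Then (L) and (B) hold, $h_0$ is nondecreasing on its domain, and $h_0\circ h_1\equiv0$. Every subgradient of $h_0$ has off-diagonal entries $1$ and lower right entry $0$. It therefore lies outside $K_1^*$ and cannot equal $\lambda_{1,j}$.

**Example 4.5** (property (E) cannot be required on $\mathcal E$)**.** Let $X=\mathbb R^2$, $Y_1=\mathbb R$, $K_1=\mathbb R_+$ and $h_0\equiv0$. On the domain $\{s^2\leq t\}$, put $h_1(s,t):=s^2/t$, with $h_1(0,0):=0$. Conditions (M), (L) and (B) hold at $\bar x=0$, and
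$$F:=\delta_{\mathbb R\times\{0\}}+h_0\circ h_1=\delta_{\{0\}} .$$
Take a multiplier net for $A=(1,0)$ with matched multipliers. In the second branch $\lambda_{1,j}=0$, so $\mu_{2,j}$ is a normal to $\operatorname{dom}h_1$ at $y_{2,j}$. By (C4), its first coordinate tends to $1$. Hence $y_{2,j}$ is eventually a nonzero point of the parabola $t=s^2$, where $h_1=1$. Since $\bar y_1=0$, property (E) fails.

**Example 4.6** (varying weights in the efficient case)**.** Let $Q=\mathbb R^2_+$ and $F(x):=(x,x^2)$ on $\mathbb R$. The point $\bar x=0$ is efficient. By Lemma 3.6, the only constant weights possible for $A=0$ are $(0,c)$ with $c>0$. These weights also admit multiplier nets for the mapping $x\mapsto(x,0)$, for which $0$ is not efficient.

A multiplier sequence of type $e$ for $F$ is
$$z_n^*:=(n,n^3),\qquad y_{1,n}:=-\frac1{2n^2},\qquad\mu_{1,n}:=0 .$$
Its gap is $\gamma_{0,n}=1/(4n)$.
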